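# How Many Lists? Learning Mixtures of Random Multinomial Logits Without Labeling the Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that wants to learn the tastes of a heterogeneous population usually sees only the first few preferences of each consumer. Ammar, Oh, Shah and Voloch [1] modeled such data as top-$l$ lists from a mixture of $K$ multinomial logits on $n$ items. They proposed to learn the mixture by first labeling each list with its component. We determine how much data learning takes, including when labeling is impossible.

In our main model the components are equally likely. They are independent random orderings of one unknown weight profile, of bounded range and non-vanishing variance. Let $q$ be the expected posterior probability of a list's true label. Suppose that $3\le l=O(\log n)$, and that $K$ is polynomial in $n$ and below $n^{l-1}$ by a polylogarithmic factor. Then recovering every component to a small constant accuracy takes $nK/q$ lists, up to a factor polynomial in $l$. For fixed $l$ this is $\Theta(nK^2)$, and no estimator with polynomially many lists can exceed the limit $n^{l-1}$ by more than a logarithmic factor.

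The estimator attaining these bounds takes exponential time. We also give a polynomial-time algorithm in a second, smoothed model, with polynomially bounded weight ratios and inverse-polynomial perturbations and mixing probabilities. For each fixed $a$, it learns on the order of $n^a/\log^2 n$ components from top-$(2a+1)$ lists.

## Model and Problem Statement

**The MNL Model:** a list $\sigma=(\sigma_1,\dots,\sigma_l)$ consists of distinct items of $[n]$. For positive weights $w$, write $w(I)=\sum_{i\in I}w_i$. The multinomial logit (MNL) model is

$$P_w(\sigma)=\prod_{j=1}^l\frac{w_{\sigma_j}}{w([n])-w_{\sigma_1}-\dots-w_{\sigma_{j-1}}}.$$

**The MMNL Model:** a mixed MNL model has the form $\sum_{k=1}^K\alpha_kP_{w^k}$. For vectors indexed by items we use $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$.

**Definition 1.** *(Random-order model)* Fix $\kappa>1$. A *profile* is a vector $v\in[1/\kappa,\kappa]^n$ with mean $1$ and standard deviation $s=\|v-\mathbf 1\|\ge1/\kappa$. The random-order model has $K\ge2$, $\alpha_k=1/K$ and $w^k=v\circ\pi^k$, where the $\pi^k$ are independent uniform permutations.

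The uniform orders and uniform mixing are those of [1]. The weights differ: geometric weights with ratio $1+c/n$ are covered here, while the fixed ratio of [1] is not.

**Problem Statement:** given $N$ independent lists, output $\hat w^1,\dots,\hat w^K$. The output is *$\varepsilon$-accurate* if, after relabeling, $\|\hat w^k-w^k\|\le\varepsilon$ for every $k$. The answer will depend on

$$q=\mathbb E\left[\frac{P_{w^1}(\sigma)}{\sum_kP_{w^k}(\sigma)}\right],\qquad \sigma\sim P_{w^1}.$$

This is also the expected sum of the squared posterior probabilities of the labels. Hence even a rule that knows all the parameters labels a list correctly with probability at most $\sqrt q$.

Some assumption on the components is necessary. In the worst case, top-$l$ lists do not identify the mixture when $l\le2K-2$ [18]; see also [1, 17]. Earlier positive results cluster the samples [1, 12, 15], treat two components [5, 14, 18], or establish generic identifiability without sample bounds [16, 17]. The closest result without labels is that of Oh and Shah [13]. From several pairwise comparisons per consumer, they learn $K\ll n^{2/7}$ incoherent components in polynomial time with $O(K^{3.5}n^3\log^4n)$ samples. We know of no earlier published learning guarantee for $K>n$ from top-$l$ lists of constant length.

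## Main Results

**A Lower Bound:** one obstruction limits the information carried by each list. A second limits the total information in lists of a given length.

**Theorem 1.** *Consider the random-order model with $l\le n^{1/3}$, $K\le e^{\sqrt n}$ and $n$ large. For any estimator, even one that knows $v$, the expected fraction of components within distance $s/2$ of some output vector is at most*

$$C_\kappa\left(\frac1n+\min\left\{\frac{Nlq}{nK},\ \frac{n^{l-1}\log(N+1)}{K}\right\}\right).$$

**The Scores:** we search for one component at a time. A score has two factors. The first uses $d$ positions of the list and cancels the contribution of unrelated components. The second uses the remaining positions to favor lists that the candidate component explains well. Finding components as near-maximizers of a multilinear form is familiar from tensor decomposition (e.g. [7]).

Fix $d\ge3$ with $d\le l$. If $d$ is even and $l>d$, replace $d$ by $d+1$. Thus either $d$ is odd or $l=d$. Put $r=l-d$ and $b=C_0l^3nK/N$. The constants $C_0$, $R$ and $\eta$ are chosen in the proof.

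For $\tau\in[n]^r$, write $w_\tau=\prod_jw_{\tau_j}$ and $\mathsf E_wf=n^{-r}\sum_\tau w_\tau f(\tau)$. Let $\mathcal Y$ consist of the vectors with entries in $\{e^{j/l}:j\in\mathbb Z\}\cap[1/\kappa,\kappa]$. Define

$$g_y(\tau)=\min\{1,y_\tau/K\},\qquad f_y=\frac{g_y}{\sqrt{b+K\,\mathsf E_{\mathbf 1}g_y^2}}.$$

A *matching* is an involution $M$ of $[n]$ with at most one fixed point. Let $\mathcal X_M$ be an $\eta$-net, of size at most $(3/\eta)^n$, inside

$$\{x:\ x\circ M=-x,\ \|x\|=1,\ \max_i|x_i|\le\kappa^2\}.$$

Call $\sigma$ *admissible* if none of $M(\sigma_1),\dots,M(\sigma_d)$ occurs in $\sigma$. Set

$$h_{x,y}(\sigma)=\mathbf 1\{\sigma\text{ admissible}\}\;x_{\sigma_1}\cdots x_{\sigma_d}\;f_y(\sigma_{d+1},\dots,\sigma_l).$$

Let $h'_x$ be the same score for the first $d-1$ entries alone, with $d-1$ in place of $d$ and with $f=1$.

**Algorithm 1: Peak Search**

*Input:* $K$ and two independent samples of $N$ lists each. Only Step 3 uses the second sample.

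1. Fix edge-disjoint matchings $M_1,\dots,M_R$. For each of them and each $x$ in its net, compute $\Phi(x)=\max_{y\in\mathcal Y}\frac KN\sum_th_{x,y}(\sigma^t)$.
2. For each matching, keep the points with $\Phi(x)\ge(1-3d\eta^2)\max\Phi$. Select a maximal subset of them with pairwise $|\langle x,x'\rangle|\le1/2$.
3. If $d$ is even, multiply each point $x$ selected for $M_1$ by the sign of $\sum_th'_x(\sigma^t)$.
4. Set $\hat s^2=K(n\hat p-1)_+$, where $\hat p$ is the fraction of pairs of lists with the same first entry.
5. For each point $x_1$ selected for $M_1$ and each $j\ge2$, let $x_j$ maximize $\langle x_1,x_j\rangle$ among the points selected for $M_j$ and their negatives. Output $\mathbf 1+\frac{\sqrt2\,\hat s}{R}\sum_jx_j$.

**Sufficient Conditions:** the algorithm knows neither $v$ nor $q$. It runs in time $e^{O(n\log l)}\operatorname{poly}(N)$.

**Theorem 2.** *Fix an integer $d\ge3$, $\kappa>1$ and $\varepsilon>0$. There are constants $C_0,R,\eta$ such that, in the random-order model, Algorithm 1 is $\varepsilon$-accurate with probability $1-o(1)$ as $n\to\infty$, whenever*

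$$d\le l\le n^{1/3},\qquad K\le\frac{n^{d-1}}{(\log n)^{d+2}},\qquad N\ge C_0\,l^3\,\frac{nK}{q}.$$

Let $N^*$ be the least sample size at which some estimator is $\varepsilon$-accurate with probability at least $1/2$. Put $m(p)=\frac1n\sum_iv_i^p$.

**Corollary.** *Fix $\varepsilon<1/(2\kappa)$. Under the conditions of Theorem 2 on $l$ and $K$, and for large $n$,*

$$c\,\frac{nK}{lq}\le N^*\le C\,l^3\,\frac{nK}{q}.$$

*For fixed $l\ge3$ and $K\le n^{l-1}/(\log n)^{l+2}$, this gives $N^*=\Theta(nK^2)$. For $l=O(\log n)$ it gives*

$$N^*=n^{1+o(1)}\max_{1\le p\le2}\frac{K^p}{m(p)^l}.$$

The maximum is at $p=1$ when $l\ge\log K/m'(1)$, and then about $nK$ lists suffice. For shorter lists, labeling breaks down but learning remains possible, at an extra cost of $1/q$. For example, top-3 lists reveal almost $n^2$ components, although any rule labels a list correctly with probability only $O(1/K)$. The optimization over $p$ resembles a random-coding exponent [6].

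**Polynomial Time:** with lists about twice as long as the minimum, exhaustive search can be avoided. We prove this in a smoothed model.

**Definition 2.** *($\rho$-smoothed model)* An adversary chooses mixing probabilities $\alpha_k\ge\rho/K$ and, for each $k$ and $i$, an interval of length $\rho$ inside $[\rho,1]$. The weights $w^k_i$ are independent and uniform on these intervals.

**Theorem 3.** *Fix an integer $a\ge1$. Let $\varepsilon,\delta\in(0,1)$ and $T=n/(\rho\varepsilon\delta)$. In the $\rho$-smoothed model with $K\le c_an^a/\log^2T$, there is an algorithm that uses $T^{O_a(1)}$ time and top-$(2a+1)$ lists. With probability at least $1-\delta$, it recovers every $\alpha_k$ and every $w^k_i/w^k([n])$ to within $\varepsilon$, up to relabeling.*

The exponent $a$ matches the one that Bhaskara et al. [2] obtain for smoothed tensors of order $2a+1$. Their theorem does not apply here, because the denominators of $P_w$ prevent a component from having rank one. We do not know whether the range of Theorem 2, or its sample size, can be attained in polynomial time.

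## Proofs

### Preliminaries

Constants in $O(\cdot)$ and $\asymp$ depend only on $d$ and $\kappa$. The constants $c,C$ may also depend on $\eta$ and $R$, but not on $C_0$. We use two published inequalities.

- *Maurey [11].* If $\varphi$ changes by at most $\Delta$ under a transposition, then for a uniform permutation, $\Pr(\varphi\ge\mathbb E\varphi+t)\le e^{-ct^2/(n\Delta^2)}$ with an absolute constant $c$.
- *Bonami [3].* A polynomial $F$ of degree $d$ in independent uniform signs satisfies $\|F\|_{L^p}\le p^{d/2}\|F\|_{L^2}$ for $p\ge2$.

In the random-order model $w([n])=n$, so

$$P_w(\sigma)=\big(1+O(l^2/n)\big)\,n^{-l}w_\sigma.\tag{1}$$

We also use the following observation.

**(S)** Suppose a positive function of at most $l$ items changes by a bounded factor when one argument changes. Under the probability measure proportional to it, each argument, given the others, takes any value with probability $O(1/n)$. In particular, tuples with a repeated item have mass $O(l^2/n)$.

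By symmetry, $U=\mathbb EP_{w^k}$ is uniform on lists. For fixed $\sigma$, the ratios $\Lambda_k=P_{w^k}(\sigma)/U(\sigma)$ are i.i.d. with mean $1$, and their law does not depend on $\sigma$. With $S=\sum_{k\ge2}\Lambda_k$, we have

$$q=\mathbb E\frac{\Lambda_1^2}{\Lambda_1+S}.$$

**Lemma 1.** *Let $q_0=\mathbb E\min\{1,v_{i_1}\cdots v_{i_l}/K\}$, where the $i_j$ are independent with law $v/n$. Let $q_*=\min_{0\le\theta\le1}K^{-\theta}m(1+\theta)^l$. Then $q\asymp q_0$ and $e^{-O(\sqrt l)}q_*\le q_0\le q_*$.*

*Proof.* Put $q_1=\mathbb E[\Lambda_1\min\{1,\Lambda_1/K\}]$. By (1) and (S), $q_1\asymp q_0$. Jensen's inequality in $S$ gives $q\ge q_1/2$. Also,
$$q\le8q_1+\Pr(S<K/8).$$
If $q_1\le1/2$, the variables $\min\{\Lambda_k,K\}$ have mean at least $1/2$ and second moment at most $Kq_1$. Chebyshev's inequality then gives $\Pr(S<K/8)\le64q_1$. If $q_1>1/2$, then $q\le2q_1$ trivially. Thus $q\asymp q_0$.

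Let $W=\log(v_{i_1}\cdots v_{i_l}/K)$. The bound $q_0\le q_*$ follows from $\min\{1,e^W\}\le e^{\theta W}$. For the other bound, tilt the law by $e^{\theta W}$ at the minimizing $\theta$:
$$q_0=q_*\,\mathbb E_\theta\exp\big(-\theta W_+-(1-\theta)W_-\big).$$
The tilted variance of $W$ is $O(l)$. Optimality gives $\mathbb E_\theta W\le0$ if $\theta>0$, and $\mathbb E_\theta W\ge0$ if $\theta<1$. Hence $\theta W_++(1-\theta)W_-$ has tilted mean $O(\sqrt l)$. Jensen's inequality finishes the proof. ∎

The Corollary follows from Lemma 1 and Theorems 1 and 2, since $q_0\asymp1/K$ for fixed $l$.

### Proof of Theorem 1

Let $\mathcal I$ be the mutual information between $w^1$ and the data. Revealing the independent vectors $w^2,\dots,w^K$ can only increase it. Let $P$ be the mixture, and let $P'$ be the mixture with $w^1$ replaced by an independent copy. Conditional independence of the lists, convexity of relative entropy, and symmetry give

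$$\mathcal I\le N\,\mathbb E\,\mathrm{KL}(P\|P')=\frac N{2K}\,\mathbb E\left[(\Lambda_1-\Lambda_1')\log\frac{\Lambda_1+S}{\Lambda_1'+S}\right].$$

For $x,y>0$,
$$(x-y)\log(x/y)\le\big(2+|\log(x/y)|\big)\frac{(x-y)^2}{x+y}.$$
Here the logarithm is $O(l)$ by (1). Moreover,
$$\frac{(\Lambda_1-\Lambda_1')^2}{\Lambda_1+\Lambda_1'+2S}\le\frac{\Lambda_1^2}{\Lambda_1+S}+\frac{\Lambda_1'^2}{\Lambda_1'+S}.$$
Therefore $\mathcal I=O(Nlq/K)$.

The histogram of the lists is a sufficient statistic, with entropy at most $n^l\log(N+1)$. The components are independent and play symmetric roles, so also $K\mathcal I\le n^l\log(N+1)$.

We may clip all outputs to $[1/\kappa,\kappa]^n$. For a fixed such vector $\hat w$, the variable $\|\hat w-w^1\|^2$ has mean at least $s^2$ and changes by $O(1/n)$ under a transposition. By Maurey's inequality, any $K$ fixed vectors include one within $s/2$ of $w^1$ with probability at most $Ke^{-cn}\le e^{-cn/2}$. Fano's inequality bounds the same probability for the estimator by $2(\mathcal I+\log2)/(cn)$. Averaging over the components proves the theorem. ∎

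### Proof of Theorem 2

Replacing $d$ by $d+1$ preserves the hypotheses for large $n$. The total number of scores is at most $e^{nL}$, where $L=C\log l$.

**Geometry.** Write $u^k=w^k-\mathbf 1$, and let $M_0$ be the identity. With probability $1-o(1)$, for all $k,k'$ and all $0\le j,j'\le R$,

$$\langle u^k\circ M_j,\,u^{k'}\circ M_{j'}\rangle=s^2\,\mathbf 1\{k=k',\,j=j'\}+O\big(\sqrt{\log n/n}\big).\tag{2}$$

Indeed, the off-diagonal inner products have mean $O(1/n)$ and change by $O(1/n)$ under a transposition, so Maurey's inequality and a union bound apply.

For $j\ge1$, put $z^k_j=(u^k-u^k\circ M_j)/2$ and $e^k_j=z_j^k/\|z_j^k\|$. By (2), for $j\ne j'$,

$$\|z^k_j\|^2=\frac{s^2}2+o(1),\qquad\langle e^k_j,e^k_{j'}\rangle=\frac12+o(1),\qquad\Big\|u^k-\frac2R\sum_jz^k_j\Big\|^2=\frac{s^2}R+o(1).\tag{3}$$

In particular, $e^k_j$ belongs to the set covered by $\mathcal X_{M_j}$. We drop $j$ when the matching is fixed.

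**Signal size.** Let $A=\max_{y\in\mathcal Y}\mathsf E_wf_y$. Since $\mathcal Y$ is invariant under permutations, $A$ is the same for every ordering $w$ of $v$.

Dropping $d$ bounded factors in Lemma 1 gives $\mathsf E_wg_w\asymp q$. Since $g_w(\tau)\le w_\tau/K$, we also have $K\mathsf E_{\mathbf 1}g_w^2\le\mathsf E_wg_w$. Rounding $w$ into $\mathcal Y$ changes $g_w$ by a factor of at most $e$. The hypothesis on $N$ says that $b\le q$. Consequently,

$$A\ge c\sqrt q\ge c\sqrt b,\qquad\text{and for all } y,\quad 0<f_y\le b^{-1/2},\quad\mathsf E_{\mathbf 1}f_y^2\le1/K.\tag{4}$$

For a score $h=h_{x,y}$ with $f=f_y$, define
$$Y_k=A^{-1}\sum_\sigma h(\sigma)P_{w^k}(\sigma).$$
Given the components, the statistic $\frac KN\sum_th(\sigma^t)$ has mean $A\sum_kY_k$.

The error in (1) is too large to sum over $K$ components. Part (ii) of the next lemma avoids this by an exact cancellation.

**Lemma 2.** *For each fixed score:*

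*(i) $Y_k=\langle x,z^k\rangle^d\,\mathsf E_{w^k}f/A+O(l^2/n)$;*

*(ii) $\mathbb EY_k=0$, and $\|Y_k\|_{L^p}\le(Cp/n)^{d/2}$ for all $p\ge2$.*

*Proof.* Drop $k$, and split $\sigma=(\iota,\tau)$ after position $d$. Then $Y=\sum_\tau\omega_\tau F_\tau$, where $\tau$ has distinct entries and

$$\omega_\tau=\frac{n^{-r}w_\tau f(\tau)}A,\qquad F_\tau=\sum_{\iota:\,(\iota,\tau)\text{ admissible}}x_{\iota_1}\cdots x_{\iota_d}\,\frac{P_w(\iota,\tau)}{n^{-r}w_\tau}.$$

We have $\sum_\tau\omega_\tau\le1$, and (S) gives $\sum_\tau\omega_\tau=\mathsf E_wf/A+O(l^2/n)$. Only an $O(l/n)$ fraction of the tuples $\iota\in[n]^d$ is excluded from $F_\tau$. So (1) gives $F_\tau=\langle x,w\rangle^d+O(l^2/n)$. Since $x\circ M=-x$, we have $\langle x,w\rangle=\langle x,z\rangle$. This proves (i).

For (ii), fix $\tau$. Condition on all the unordered pairs $\{\pi(i),\pi(Mi)\}$, and on the orientations of the pairs $\{i,Mi\}$ that meet $\tau$. This fixes $\omega_\tau$. The other orientations are independent uniform signs $\xi$.

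Group the terms of $F_\tau$ by the set $I$ of $d$ pairs that $\iota$ uses. Since $w([n])$ is fixed, a group depends only on the signs of the pairs in $I$. Flipping one of these signs negates the group: substitute the partner of that item in the sum, and use $x\circ M=-x$. Hence the group equals $\prod_{e\in I}\xi_e$ times a coefficient, which is $O(n^{-d})$ by (1).

Conditionally, then, $F_\tau$ is a polynomial of degree $d$ with mean zero and $L^2$ norm $O(n^{-d/2})$. Thus $\mathbb EY=0$. The inequalities of Jensen and Bonami give
$$\mathbb E|Y|^p\le\mathbb E\sum_\tau\omega_\tau|F_\tau|^p\le(Cp/n)^{dp/2}.\qquad∎$$

**Lemma 3.** *With probability $1-o(1)$, the following holds uniformly over all scores. Let $c_k=\langle x,e^k\rangle$ and $H=\{k:|Y_k|>n^{-d/10}\}$. Then*

$$\sum_{k\in H}c_k^2\le1+o(1),\qquad\sum_kY_k=\Big(\frac s{\sqrt2}\Big)^d\sum_{k\in H}c_k^d\,\frac{\mathsf E_{w^k}f}A+o(1).$$

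*Proof.* Put $t_k=|Y_k|^{1/d}$. Lemma 2(ii) gives $\mathbb Et_k^{2j}\le(Cj/n)^j$ for integers $j\ge1$. Hence $\mathbb Ee^{cnt_k^2}\le2$.

Let $t_0^2=C\log n/n$, with $C$ large. Then
$$\mathbb E\exp\big(\tfrac12cnt_k^2\mathbf 1\{t_k>t_0\}\big)\le1+n^{-d}.$$
By independence and Markov's inequality, except with probability $O(e^{-2nL})$,

$$\sum_{k:\,t_k>t_0}t_k^2\le CL.\tag{5}$$

We divide the components into three ranges.

- *$t_k\le t_0$.* Since $\mathbb EY_k=0$, each truncated variable $Y_k\mathbf 1\{t_k\le t_0\}$ has mean of absolute value at most $\|Y_k\|_{L^2}\Pr(t_k>t_0)^{1/2}\le n^{-d}$. By Hoeffding's inequality, except with probability $2e^{-2nL}$, their sum has absolute value at most $Kn^{-d}+Ct_0^d\sqrt{KnL}$. This is $o(1)$ by the hypothesis on $K$.
- *$t_0<t_k\le n^{-1/10}$.* By (5), these terms total at most $CLn^{-(d-2)/10}=o(1)$ in absolute value.
- *$k\in H$.* By (5), $|H|\le CLn^{1/5}$. The errors in Lemma 2(i) therefore total $o(1)$. By (2), the Gram matrix of $(e^k)_{k\in H}$ is within $o(1)$ of the identity in operator norm, which bounds $\sum_Hc_k^2$.

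Combine these with (3), and take a union bound over the scores. ∎

**Lemma 4.** *Let $V=A(s/\sqrt2)^d$. If $C_0$ is large enough, then with probability $1-o(1)$ every score satisfies*
$$\Big|\frac KN\sum_th(\sigma^t)-A\sum_kY_k\Big|\le\eta^2V.$$

*Proof.* We first bound the variance under the realized mixture. Transposing two weights changes $\log\mathsf E_wf^2$ by $O(l/n)$. To see this, make the change in one of the $r$ positions at a time. By (S), each step multiplies the sum by $1+O(1/n)$.

For $\tau$ with distinct entries, $\mathbb Ew_\tau\le1$ by Maclaurin's inequality. So (S) and (4) give $\mathbb E\,\mathsf E_wf^2\le2/K$. The inequalities of Jensen and Maurey now yield
$$\Pr(\mathsf E_wf^2>2e/K)\le e^{-cn/l^2}.$$

Since $\log K=o(n/l^2)$, at most $B=Cl^2L$ components exceed this level, except with probability $e^{-2nL}$. We may therefore assume this for all scores. Every component satisfies $\mathsf E_wf^2\le A/\sqrt b$. By (4),
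$$\sum_k\mathsf E_{w^k}f^2\le2e+BA/\sqrt b\le CBA^2/b.$$

Thus $h$ has second moment at most $CBA^2/(bK)$ under the mixture, and $|h|\le CA/b$. Except with probability $2e^{-2nL}$, Bernstein's inequality bounds the deviation by
$$CA\left(\sqrt{\frac{BLnK}{bN}}+\frac{LnK}{bN}\right)\le\frac{CA}{\sqrt{C_0}},$$
because $bN=C_0l^3nK$ and $BL\le Cl^3$. Take a union bound and choose $C_0$ large. ∎

**The peaks.** Fix a matching. Lemmas 3 and 4, with $0\le\mathsf E_{w^k}f\le A$ and $d\ge3$, give

$$\Phi(x)\le V\big(\max_k|c_k|+2\eta^2\big).\tag{6}$$

For odd $d$, the same holds with $(c_k)_+$ in place of $|c_k|$.

Conversely, let $x$ be a net point within $\eta$ of $e^k$, and let $y$ attain $\mathsf E_{w^k}f_y=A$. Then $c_k\ge1-\eta^2/2$, and $k\in H$ by Lemma 2(i). The other members of $H$ have $\sum c_{k'}^2\le\eta^2+o(1)$. Hence

$$\Phi(x)\ge V\big(1-(d/2+3)\eta^2\big).\tag{7}$$

By (6) and (7), Step 2 keeps such a point for every $k$. Moreover, every point it keeps is within $O(\eta)$ of some $\pm e^k$, with the positive sign if $d$ is odd. Distinct $e^k$ are nearly orthogonal. So, for small $\eta$, Step 2 selects exactly one point per component.

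**The signs.** Suppose that $d$ is even, so that $l=d$, and let $M=M_1$. Then $h(M\sigma)=h(\sigma)$. The selected points therefore depend only on the unordered pairs $\{\sigma^t,M\sigma^t\}$. The law of these pairs is unchanged when any $w^k$ is replaced by $w^k\circ M$.

Condition on the pairs $\{\pi^k,\pi^k\circ M\}$ and on the selected points. The choices within the $K$ pairs remain independent fair coins.

Let $Y'_k(x)$ be the mean of $h'_x$ under $P_{w^k}$. Since $d-1$ is odd, $Y'_k(x)$ changes sign with the $k$-th coin. For a selected $x$, the terms with $|Y'_k|\le t_0^{d-1}$ thus form a Rademacher sum, whose variance is at most
$$Kt_0^{2(d-1)}\le C/\log^3n.$$
By Hoeffding's inequality, with probability $1-o(1)$ these sums are $o(1)$ for all $K$ selected points.

Lemma 2, inequality (5), and the last two ranges in Lemma 3 apply to $h'$, with order $d-1\ge3$ and $A=1$. They hold uniformly over the net. Hence, if the selected $x$ is near $\pm e^k$,
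$$\sum_{k'}Y'_{k'}(x)=\pm(s/\sqrt2)^{d-1}+O(\eta^2)+o(1).$$

Here $q\asymp1/K$, so $N\ge cnK^2$. By Hoeffding's inequality, the second sample estimates all these sums to within $o(1)$. Step 3 therefore finds every sign.

**The scale.** Let $\bar u=\frac1K\sum_ku^k$. The first entry of a list has law $(\mathbf 1+\bar u)/n$. Given the components, $K(n\hat p-1)$ has mean $K\|\bar u\|^2$. The variance formula for a U-statistic bounds its variance by
$$O\big(K^2\|\bar u\|^2/N+K^2n/N^2\big).$$

The inner products $\langle u^k,u^{k'}\rangle$, $k<k'$, are centered and uncorrelated, with variance $s^4/(n-1)$. So $K\|\bar u\|^2=s^2+o(1)$ with probability $1-o(1)$. Since $N\ge nK$, Chebyshev's inequality gives $\hat s=s+o(1)$ with probability $1-o(1)$.

Finally, (2) and (3) show that Step 5 links the points belonging to the same component, with the correct signs. By (3), each output has error at most $O(\eta)+s/\sqrt R+o(1)$. Choose $\eta$ and $R$ to make this less than $\varepsilon$, and then choose $C_0$ as in Lemma 4. ∎

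### Proof of Theorem 3

Notation is local to this proof. Norms are the ordinary Euclidean and operator norms, and constants depend only on $a$.

We recover weight ratios as eigenvalues of matrix pencils, as in [9]. Our pencils are nearly singular, so we test eigenvalues through their left and right eigenvectors, an idea used in [8, 10]. False eigenvalues may pass this test. We remove them by comparing two pencils built from disjoint items.

**The pencils.** Fix items $i\ne j$ and a spare item $o$. From the other items form two disjoint groups, each consisting of $2a$ disjoint blocks of size $m=\lfloor(n-3)/(4a)\rfloor$. For small $c_a$ the hypothesis forces $m\ge2$. Put $D=m^a$.

Within a group, a row index $I$ takes one item from each of the first $a$ blocks. A column index $J$ does the same for the other $a$ blocks. With $Z_k=w^k([n])$, define the $D\times D$ matrices

$$C_k(I,J)=\frac1{Z_k-w^k(I)-w^k(J)},\qquad G=\sum_k\alpha_kw^k_iC_k,\qquad Q=\sum_k\alpha_kw^k_jC_k.$$

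In an MNL ranking, the first item of any subset is chosen in proportion to its weight. So $G(I,J)$ is the probability that $i$ is the first listed item outside $I\cup J$. A top-$(2a+1)$ list decides this event, and the same holds for $Q$. Both matrices can therefore be estimated to any inverse-polynomial accuracy.

Put $\lambda_k=w_i^k/w_j^k$ and $\beta_k=\alpha_kw^k_j$. Then $\beta_k\ge\beta:=\rho^2/K$, $\sum_k\beta_k\le1$, $\|Q\|\le D/\rho$, and
$$G-\lambda Q=\sum_k\beta_k(\lambda_k-\lambda)C_k.$$

Call $\lambda$ a *$(\tau,\gamma)$-eigenvalue* if there are vectors $\psi,\phi$ of norm at most $1$ with
$$\|(G-\lambda Q)\phi\|\le\tau,\qquad\|\psi^\top(G-\lambda Q)\|\le\tau,\qquad|\psi^\top Q\phi|\ge\gamma.$$

**Lemma 5.** *Any set of $(\tau,\gamma)$-eigenvalues of a $D\times D$ pencil is covered by $D$ intervals of radius $2D\tau/\gamma$ centered in the set.*

*Proof.* Witnesses for $\lambda$ and $\lambda'$ satisfy $|\lambda-\lambda'|\,|\psi^\top Q\phi'|\le2\tau$. Suppose $D+1$ eigenvalues were pairwise more than $2D\tau/\gamma$ apart. The matrix of their pairings $\psi^\top Q\phi'$ would be strictly diagonally dominant, and so of rank $D+1$. This is impossible, so a maximal separated subset gives the cover. ∎

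Fix a failure probability $\delta'=\delta/(10n^2)$.

**Lemma 6.** *There is $\gamma=T^{-O(1)}$ with the following property. Let $\eta=T^{-C}$ for any constant $C$, and let $c_a$ be small enough in terms of $C$. With probability at least $1-\delta'$, for both groups and every $k$ there are unit vectors $\psi,\phi$ such that*
$$|\psi^\top C_k\phi|\ge\gamma,\qquad\|C_{k'}\phi\|,\ \|\psi^\top C_{k'}\|\le\eta\quad(k'\ne k).$$

*Proof.* Each entry of a component matrix has the form $1/(x_I+y_J)$ with $x_I,y_J\in[\rho,n]$. Here $x_I$ is the weight of the row blocks outside $I$. On a dyadic range $X\le x<2X$,
$$\frac1{x+y}=\sum_{t\ge0}\frac{(2X-x)^t}{(2X+y)^{t+1}},$$
and the series has ratio at most $1/2$. So each component matrix is within $\eta$ of a matrix of rank $O_C(\log^2T)$.

For small $c_a$, these ranks sum to less than $D$. Choose unit vectors $\psi,\phi$ in the common left and right kernels of the approximations with $k'\ne k$. They are independent of $w^k$.

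Some $I,J$ have $|\psi_I\phi_J|\ge1/D$. Let $x\in[0,1]^{2a}$ be the weights of $I\cup J$ in component $k$. Condition on all its other weights except $w^k_o$. Then $(x,Z_k)$ has density at most $\rho^{-2a-1}$, and $Z_k\in[0,n]$.

Fix $Z_k$, and let $E$ be the set of feasible $x$ with $|\psi^\top C_k\phi|<\gamma$. We bound $|E|$ by the box argument of [4]. Consider a box with all corners in $E$, and take the alternating sum of $\psi^\top C_k\phi$ over its corners. Every entry other than $(I,J)$ omits a variable and cancels. The remaining term has a mixed derivative of constant sign and magnitude at least $1/(Dn^{2a+1})$. Hence the box has volume at most $4^a\gamma Dn^{2a+1}$, and some side has length at most
$$\ell=2(\gamma Dn^{2a+1})^{1/(2a)}.$$

Applying Cauchy–Schwarz once per coordinate shows that the pairs $(x,x')$ spanning such a box have measure at least $|E|^{4^a}$. Thus $|E|^{4^a}\le4a\ell$. The failure probability for this component and group is at most $n\rho^{-2a-1}(4a\ell)^{4^{-a}}$. It is below $\delta'/(2K)$ for a choice of $\gamma=T^{-O(1)}$ that does not depend on $\eta$. ∎

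**Lemma 7.** *For any $\gamma',\zeta=T^{-O(1)}$ there is $\tau=T^{-O(1)}$ with the following property. With probability at least $1-\delta'$, every common $(\tau,\gamma')$-eigenvalue of the two groups is within $\zeta$ of some $\lambda_k$.*

*Proof.* Let $E_k$ be the event that some common eigenvalue has $|\lambda-\lambda_k|>\zeta$ and has witnesses in the second group with $|\psi^\top C_k\phi|\ge\gamma'$. Since $\sum_k\beta_k\le1$, failure implies some $E_k$.

Condition on all weights except those of component $k$ on the second group and on $o$. The remaining weights are uniform on a cube $\Omega$ of side $\rho$. Use the affine coordinates $Z_k$ and $y_e=Z_k/(2a)-w^k_e$, for $e$ in the second group. In that group,
$$C_k(I,J)=1\Big/\sum_{e\in I\cup J}y_e.$$
The map $\Theta_z(y,Z_k)=(y/z,Z_k)$ therefore multiplies this matrix by $z$. It changes neither the first pencil nor $\beta_k$ and $\lambda_k$.

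Fix $(y,Z_k)$, let $\bar C$ be its matrix, and put $\theta=\rho/n^3$. We bound the measure of the set of $z\in[1-\theta,1]$ with $\Theta_z(y,Z_k)\in E_k$.

By Lemma 5, the eigenvalues of the first pencil that are more than $\zeta$ from $\lambda_k$ lie within $2D\tau/\gamma'$ of at most $D$ centers $\lambda^\circ$. These centers are also more than $\zeta$ from $\lambda_k$. At a center, the second pencil equals
$$B+z\,\beta_k(\lambda_k-\lambda^\circ)\bar C,$$
where $B$ does not depend on $z$. Regard this as a pencil in $z$. Each $z$ under consideration is a $(\tau',\beta\zeta\gamma')$-eigenvalue of one of these pencils, where $\tau'=\tau+2D^2\tau/(\rho\gamma')$. By Lemma 5 again, such $z$ have measure at most
$$\mu=4D^3\tau'/(\beta\zeta\gamma').$$

On $\Omega$, the map $\Theta_z^{-1}$ moves each weight by at most $\rho/n$, and its Jacobian is at least $1/2$. All the sets $\Theta_z^{-1}\Omega$ therefore lie in one cube of volume at most $e^2|\Omega|$. Fubini's theorem gives
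$$\tfrac12\theta\,|E_k|\le\int_{1-\theta}^1|\Theta_z^{-1}E_k|\,dz\le\mu e^2|\Omega|.$$
So $\Pr(E_k)\le2e^2\mu/\theta$, which is at most $\delta'/K$ for a suitable $\tau$. ∎

**Finding the ratios.** We choose inverse-polynomial parameters in this order:

1. $\gamma$ from Lemma 6;
2. $\zeta$ small enough for the last two steps below;
3. $\tau$ from Lemma 7, with $\gamma'=\beta\gamma/4$;
4. $\eta$ much smaller than $\tau\beta\gamma$.

The choice of $\eta$ then fixes $c_a$.

Estimate $G$ and $Q$ to within $\eta$. For each $\lambda$ on an $\eta$-grid in $[\rho,1/\rho]$, put $W=\hat G-\lambda\hat Q$ and
$$F=\tau^2(\tau^2\mathrm{Id}+W^\top W)^{-1},\qquad F'=\tau^2(\tau^2\mathrm{Id}+WW^\top)^{-1}.$$
Accept $\lambda$ if $\|F'\hat QF\|\ge\beta\gamma/2$ in both groups.

The singular value decomposition gives $\|F\|\le1$, $\|WF\|\le\tau/2$ and $\|\phi-F\phi\|\le\|W\phi\|/\tau$. The corresponding bounds hold for $F'$. An accepted $\lambda$ is therefore a common $(\tau,\gamma')$-eigenvalue of the true pencils. By Lemma 7, it is within $\zeta$ of some $\lambda_k$.

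Conversely, take the grid point nearest to $\lambda_k$. The vectors of Lemma 6 satisfy $\|W\phi\|,\|\psi^\top W\|=O(D\eta/\rho)$. Hence
$$|\psi^\top F'\hat QF\phi|\ge\beta\gamma-O\big(D^2\eta/(\rho^2\tau)\big),$$
and this point is accepted. Thus, for every pair $(i,j)$, we obtain the set $\{w_i^k/w_j^k\}_k$ to within $\zeta$ in Hausdorff distance.

**Linking the ratios.** For $i\ge3$, consider
$$\log\frac{w_2^k}{w_1^k}+\log\frac{w_i^{k'}}{w_2^{k'}}-\log\frac{w_i^{k''}}{w_1^{k''}}.$$
It vanishes if $k=k'=k''$. Otherwise some weight occurs exactly once, so the expression has density at most $1/\rho$. With probability at least $1-\delta/4$, all expressions of the latter kind exceed $\rho\delta/(8nK^3)$ in absolute value.

For small $\zeta$, this separates the $K$ ratios $w_2^k/w_1^k$. It also matches each of them to the correct $w_i^k/w_1^k$, since only the correct triples nearly vanish. We obtain every normalized component to within $\zeta T^{O(1)}$.

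**The mixing probabilities.** Fix one pair and one group. The matrices $Q_k=w_j^kC_k$ depend only on the normalized weights, and $Q=\sum_k\alpha_kQ_k$. By Lemma 6, for all real $x_1,\dots,x_K$,
$$\Big\|\sum_kx_kQ_k\Big\|\ge(\rho\gamma-K\eta)\max_k|x_k|.$$
Least squares with the estimated $Q_k$ therefore recovers $\alpha$ to within $(\zeta+\eta)T^{O(1)}/\gamma$. This is at most $\varepsilon$ for small $\zeta$.

The failure probabilities, including that of sampling, sum to at most $\delta$. Every step takes $T^{O(1)}$ time and samples. ∎
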